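# False Splitting of Blocks in a Nonnegative Spatial Weight Matrix: A Sharp Threshold for the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam and Souza showed that, without exogenous variables, the LASSO estimates the zero blocks of a spatial weight matrix as zero. This paper determines when that result can be strengthened to recovery of the blocks themselves. We consider nonnegative weights with row sums at most $\eta<1$ and column sums at most $\eta_c$, noise that is uncorrelated across units and has concentrated sample covariances, and the LASSO with a common penalty and no active row sum constraint. Suppose each block is connected through weights bounded away from zero. If $\eta\eta_c\le1$, a penalty that tends to zero slowly enough recovers the blocks, whatever their sizes. If $\eta\eta_c>1$, we construct such matrices, with independent Gaussian noise, for which no penalty recovers the blocks, with probability tending to one. We also find the exact order of the largest true weight that can join two groups when the penalty and all estimated weights between the groups are at most $\tau$. As $\eta_c$ increases, this order is successively $\tau$, $\tau\log^2(1/\tau)$, a fractional power of $\tau$, $1/\log(1/\tau)$ and a constant.

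*Key words and phrases.* Spatial weight matrix; LASSO penalization; zero-block consistency; exact block recovery; Kesten–Stigum threshold.

## 1 Introduction

An estimated block structure in a spatial weight matrix is usually read as evidence that certain groups do not interact. Such an estimate can go wrong in two ways. It can join groups that are separate, or it can separate groups that are joined. The second error matters most when the finding of interest is the division itself, as in a study of political polarization.

Methods such as those of Ahrens and Bhattacharjee (2015) and de Paula et al. (2025) use exogenous variables to learn the weights. Lam and Souza (2016), LS hereafter, showed that something can be learned without them. Their Theorem 3 states that the LASSO is zero-block consistent, which excludes the first error, and that the estimate is not identically zero. They propose the method for verifying block structures, and use it to conclude that the US Senate divides along party lines. Their theorem does not address the second error.

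Related results leave the same question open. Each row of the estimator is a neighborhood regression in the sense of Meinshausen and Bühlmann (2006). Those authors control false joining for Gaussian samples, but their guarantee against missing edges assumes lower bounds on partial correlations. A lower bound on the spatial weights gives no such bound, because contributions to a partial correlation can cancel (see Uhler et al., 2013). For the graphical lasso, the components are exactly those of the thresholded sample covariance matrix (Witten et al., 2011; Mazumder and Hastie, 2012). Tan et al. (2015) prove their recovery under a lower bound on within-block covariances. Splitting by $L_1$ regression is known for low-rank point configurations in subspace clustering (Nasihatkon and Hartley, 2011; Wang et al., 2016), and Bento and Montanari (2009) relate failures of neighborhood regression in Ising models to long-range correlation. None of these works bounds the structural weights between groups that the LASSO has separated.

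This paper gives such bounds and shows how far they can be improved. We assume nonnegative weights and noise that is uncorrelated across units. The answer depends on the column sum bound $\eta_c$, which is an arbitrary constant in LS, and on the row sum bound $\eta$. A link between two groups can be cancelled in the partial correlations by units that follow both of its ends. Those units form new links between the groups, which must be cancelled in turn. We prove that this process can hide a link of fixed strength at arbitrarily small penalties if and only if $\eta\eta_c>1$. This is the condition of Kesten and Stigum (1966) for a tree with weight $\eta$ and branching number $\eta_c/\eta$.

Section 2 describes the estimator. Section 3 bounds the weights that can be hidden and deduces exact recovery when $\eta\eta_c\le1$. Section 4 contains the lower bounds. Section 5 discusses a safeguard and the row sum constraint, and section 6 concludes. The technical proofs are collected in section 7.

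## 2 The Model and the LASSO Estimator

We observe $N\times1$ vectors satisfying

$$y_t=W^*y_t+\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$

where $W^*=(w^*_{ij})$ has zero diagonal. For a penalty $\gamma\ge0$, the estimator is

$$\widetilde W_\gamma\in\mathop{\arg\min}_{W:\ w_{ii}=0}\ \frac1{2T}\sum_{t=1}^T\|y_t-Wy_t\|^2+\gamma\sum_{i,j}|w_{ij}|.\tag{2.2}$$

Our statements hold for every minimizer.

LS add the constraint $\sum_jw_{ij}<1$. A minimizer of a convex function over an open set is a global minimizer, so any solution of their problem solves (2.2). Their proofs also use the optimality conditions of (2.2). The closed constraint $\sum_jw_{ij}\le1$ is considered in section 5.2.

The *blocks* of a square matrix $M$ are the connected components of the graph that joins $i$ and $j$ when $M_{ij}\ne0$ or $M_{ji}\ne0$. The estimator is *zero-block consistent* if each of its blocks lies in a block of $W^*$. It *recovers the blocks* if the two matrices have the same blocks. We call $W^*$ *$w$-connected* if its blocks are unchanged when all entries smaller than $w$ are set to zero.

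For a nonempty proper subset $S$ of the units, put

$$\operatorname{cut}(M,S)=\max_{i\in S,\ j\notin S}\max(|M_{ij}|,|M_{ji}|).$$

We want to know how large $\operatorname{cut}(W^*,S)$ can be when $\operatorname{cut}(\widetilde W_\gamma,S)$ is small.

## 3 Block Recovery by the LASSO Estimator

### 3.1 Main assumptions and notations

For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. For a vector, $\|\cdot\|_1$ and $\|\cdot\|$ are the $L_1$ and $L_2$ norms. In both cases $\|\cdot\|_{\max}$ is the largest absolute entry. As in LS, let $\lambda_T$ be a constant multiple of $\{\log(T\vee N)/T\}^{1/2}$, and let

$$A_\epsilon=\Big\{\max_{i,j}\Big|\frac1T\sum_{t=1}^T[\epsilon_{ti}\epsilon_{tj}-E(\epsilon_{ti}\epsilon_{tj})]\Big|<\lambda_T\Big\}.$$

Fix $0<\eta<1$ and $\eta_c>0$.

**(A1)** $W^*$ belongs to $\mathcal W(\eta,\eta_c)$, the class of nonnegative matrices with zero diagonal, $\|W\|_\infty\le\eta$ and $\|W\|_1\le\eta_c$.

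**(A2)** For every $t$, $E\epsilon_t=0$ and $E\epsilon_t\epsilon_t^\top=\Lambda^{-1}$, a diagonal matrix with diagonal entries in $[1,\sigma_\epsilon^2]$.

**(A3)** $\lambda_T\to0$ and $P(A_\epsilon)\to1$.

The norm bounds in (A1) are those of LS. Nonnegativity and the diagonal noise covariance are additional, and neither can simply be dropped. Two units with $w^*_{12}=-w^*_{21}$ and $\Lambda=I$ have uncorrelated outcomes. So does any model whose noise covariance is $(I-W^*)(I-W^*)^\top$. The lower bound 1 in (A2) fixes the scale.

Corollary 2 of LS gives conditions for (A3) that allow serial dependence. By Bernstein's inequality, (A3) also holds for independent Gaussian noise when $\log N=o(T)$ and the constant in $\lambda_T$ is large enough.

Write

$$\rho=\eta\eta_c,\qquad b=\eta_c/\eta.$$

For $0<\tau\le e^{-2}$, define

$$\omega(\tau)=\begin{cases}\tau,&\eta_c<1,\\ \tau\log^2(1/\tau),&\eta_c=1,\\ \tau^{\theta},\quad\theta=\log(1/\rho)/\log b,&1<\eta_c<1/\eta,\\ 1/\log(1/\tau),&\eta_c=1/\eta,\\ 1,&\eta_c>1/\eta.\end{cases}\tag{3.1}$$

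In the middle case, $\theta$ decreases from 1 to 0 as $\eta_c$ increases. Throughout, $c$ and $C$, with or without subscripts, are positive constants depending only on $\eta,\eta_c,\sigma_\epsilon$. Those without subscripts may change from line to line.

### 3.2 Main results

**Theorem 1.** *Assume (A1) and (A2). There are constants $C_0,C_1$ such that, on $A_\epsilon$, the following hold for every $\gamma\ge C_0\lambda_T$.*

*(a) $\widetilde W_\gamma$ is zero-block consistent.*

*(b) If $\gamma\le\tau\le e^{-2}$, then every $S$ with $\operatorname{cut}(\widetilde W_\gamma,S)\le\tau$ satisfies*
$$\operatorname{cut}(W^*,S)\le C_1\,\omega(\tau).$$

Under (A2), part (a) follows from standard LASSO arguments. The new content is part (b). It holds for all $S$ at once, so $S$ may be chosen from the data. Neither part restricts the block sizes or requires sparsity within blocks.

**Corollary 2.** *Assume (A1)–(A3) and $\eta\eta_c\le1$. Let $C_0\lambda_T\le\gamma_T\le e^{-2}$, and let $W^*$ be $w$-connected with $w>C_1\omega(\gamma_T)$. Then $\widetilde W_{\gamma_T}$ recovers the blocks with probability at least $P(A_\epsilon)$. In particular, if $w>0$ is fixed, every sequence $\gamma_T\to0$ with $\gamma_T\ge C_0\lambda_T$ recovers the blocks with probability tending to 1.*

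*Proof of Corollary 2.* On $A_\epsilon$, each block $S$ of the estimator lies in a true block by part (a). If it were a proper subset of that block, then $\operatorname{cut}(\widetilde W_{\gamma_T},S)=0$ and $\operatorname{cut}(W^*,S)\ge w$. This contradicts part (b) with $\tau=\gamma_T$. The last statement holds because $\omega(\tau)\to0$ as $\tau\to0$ when $\eta\eta_c\le1$. □

**Remark 1.** Let $\chi_i$ be the $i$-th column sum of $(I-W^*)^{-1}$, which is the total effect of a shock to unit $i$. In the setting of part (b), the proof also gives

$$w^*_{ij}+w^*_{ji}\le C\tau\chi_i\chi_j,\qquad i\in S,\ j\notin S.\tag{3.2}$$

A strong link can therefore be hidden only if it involves a highly influential unit. The $\chi_i$ are assumed bounded in Kelejian and Prucha (1998), but not in LS.

## 4 Lower Bounds for Block Recovery

All examples in this section have $\Lambda=I$. The first shows that each of the five orders in (3.1) is exact.

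**Theorem 3.** *Assume (A2) with $\Lambda=I$. For every sufficiently small $\tau>0$, there are $W^*\in\mathcal W(\eta,\eta_c)$ of size $N\le C/\tau$ and a set $S$ with*
$$\operatorname{cut}(W^*,S)\ge c\,\omega(\tau),$$
*such that, on $A_\epsilon$, $\operatorname{cut}(\widetilde W_\gamma,S)\le\tau$ for all $\gamma$ with $C_0\lambda_T\le\gamma\le c\tau$.*

In these examples, all population regression coefficients across the cut are at most $\tau/2$ in absolute value. The same conclusion therefore holds for any estimator of those coefficients with entrywise error at most $\tau/2$.

Theorem 3 leaves open whether the small estimated weights are nonzero, and so still connect the block. The next theorem shows that they can all be exactly zero.

**Theorem 4.** *Assume (A2) with $\Lambda=I$, and let $\eta_c>1$ and $0<\tau\le e^{-2}$. There are $W^*\in\mathcal W(\eta,\eta_c)$, consisting of one block of size $N\le C/\tau^2$, and a set $S$ of $N/2$ units, with the following properties.*

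*(a) If $\lambda_T\le c$, then on $A_\epsilon$,*
$$\operatorname{cut}(\widetilde W_\gamma,S)=0\qquad\text{for all }\gamma\ge\max(\tau,C\lambda_T).$$

*(b) If $\eta\eta_c\ge1$, then $\operatorname{cut}(W^*,S)\ge c\,\omega(\tau)$. If $\eta\eta_c<1$, then $\operatorname{cut}(W^*,S)\ge c\,\tau^{\theta'}$, where $\theta'=\log(1/\rho)/\log(1/\eta)\in(\theta,1)$.*

**Remark 2.** LS recommend $\gamma_T=0.5/\sqrt{\log(T\vee N)}$. For this penalty and $\eta\eta_c>1$, Theorem 4 gives a block of size $O(\log T)$ that is cut in half across a link of fixed strength. Such a block is well within the size allowed by their Theorem 3.

When $\eta\eta_c>1$, lowering the penalty does not help.

**Theorem 5.** *Let $\eta\eta_c>1$, and let the $\epsilon_t$ be independent $N(0,I_N)$ vectors. There are a constant $w>0$ and $w$-connected matrices $W^*=W^*_T\in\mathcal W(\eta,\eta_c)$, with $N/T\to3/4$, such that with probability tending to 1 there is no $\gamma\ge0$ for which $\widetilde W_\gamma$ recovers the blocks.*

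These models satisfy assumptions (i)–(vi) of LS. The theorem covers cross-validation and every other choice of the common penalty, including one made with knowledge of $W^*$. Together with Corollary 2, it shows that $\eta\eta_c\le1$ is necessary and sufficient for block recovery over the $w$-connected members of $\mathcal W(\eta,\eta_c)$ for every fixed $w>0$.

The main construction is a hierarchy with two sides and levels $0,\dots,L$, each level about $b$ times as large as the one above. Each unit below the top follows one or two superiors on its own side, with total weight near $\eta$. Units also respond weakly to the averages of their own level and the level above, taken over both sides. The top level has a bounded number of units, so the response to its average produces individually large links between the sides.

We choose the responses so that all partial correlations between the sides cancel, except on the last level. The response required at level $k$ is proportional to $(b\eta^2)^{-k}=\rho^{-k}$. When $\rho>1$ these responses are summable, so the top link need not shrink as $L$ grows.

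## 5 Practical Implications

### 5.1 Checking an estimated split

The range $\eta\eta_c>1$ includes ordinary parameter values. Li et al. (2026) report a largest column sum of 1.70 for a row-normalized adjacency matrix of US states. With that column sum, a spatial coefficient of 0.77 gives $\eta\eta_c>1$. Our examples rely on carefully matched weights, so this does not imply failure for that particular matrix. It means that the norm bounds alone give no guarantee.

A simple safeguard is available. Let $\Sigma=Ey_ty_t^\top$ and $\widehat\Sigma=T^{-1}\sum_ty_ty_t^\top$. Under (A1) and (A2), $(I-W^*)^{-1}\ge I+W^*$ entrywise, so $\Sigma_{ij}\ge w^*_{ij}+w^*_{ji}$ for $i\ne j$. By (7.1) below, on $A_\epsilon$,

$$\operatorname{cut}(W^*,S)\le\operatorname{cut}(\widehat\Sigma,S)+\lambda_T/(1-\eta)^2\qquad\text{for every }S.$$

A split can thus be checked against the sample covariances, whatever $\eta_c$ is. Since $\Sigma$ vanishes between blocks, thresholding $\widehat\Sigma$ at $w/2$ recovers the blocks in Theorem 5 with probability tending to 1. So does the graphical lasso with penalty $w/2$, by the equivalence cited in section 1. The failure in Theorem 5 is therefore a property of the estimator, since the data contain enough information.

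### 5.2 The row sum constraint

One might hope to repair the estimator by making the row sum constraint effective. The constrained estimator fails already for a matrix of fixed size.

**Proposition 6.** *Assume (A2) with $\Lambda=I$, and let $\eta_c\ge1$. There is a fixed $W^*\in\mathcal W(\eta,\eta_c)$ with two blocks such that the following holds on $A_\epsilon$ when $\lambda_T\le c$. For no $\gamma\ge0$ does a minimizer of (2.2), subject to $\sum_jw_{ij}\le1$ for all $i$, recover the blocks.*

## 6 Conclusion

For nonnegative weights and noise uncorrelated across units, zero-block consistency extends to recovery of all blocks connected through weights of fixed size exactly when $\eta\eta_c\le1$. The function $\omega$ gives the worst-case size of a true weight between two groups whose estimated weights are small.

One rate question remains. If the estimated weights across the cut are required to be exactly zero, our bounds match for $\eta\eta_c\ge1$. For $1<\eta_c<1/\eta$ they only place the exponent between $\theta$ and $\theta'$. For $\eta_c=1$ we do not know whether exact zeros require the logarithmic factors.

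## 7 Appendix

Put $\Pi=(I-W^*)^{-1}$, $\Omega=\Sigma^{-1}=(I-W^*)^\top\Lambda(I-W^*)$ and $K_0=(1+\eta)(1+\eta_c)$. Since $\|\Pi\|_\infty\le1/(1-\eta)$,

$$\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda_T/(1-\eta)^2\quad\text{on }A_\epsilon.\tag{7.1}$$

From the formula for $\Omega$,

$$\|\Omega\|_\infty\le K_0,\qquad\Omega_{ii}\ge\Lambda_{ii}\ge\sigma_\epsilon^{-2},\qquad\Sigma\succeq I/K_0.\tag{7.2}$$

Let $B_{ij}=-\Omega_{ij}/\Omega_{ii}$ for $i\ne j$, and $B_{ii}=0$. These are the population regression coefficients.

Problem (2.2) separates by rows. Row $i$ of a solution is $(e_i-v)^\top$, where $v$ minimizes

$$\tfrac12v^\top\widehat\Sigma v+\gamma\|v\|_1\quad\text{subject to }v_i=1.\tag{7.3}$$

The KKT conditions say that $|(\widehat\Sigma v)_j|\le\gamma$ for $j\ne i$, with $(\widehat\Sigma v)_j=-\gamma\operatorname{sign}(v_j)$ when $v_j\ne0$. All minimizers share the same $\widehat\Sigma v$. This gives the usual witness argument (Wainwright, 2009):

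**(W)** Let $i\in D$, and let $\bar v$ minimize (7.3) among vectors supported on $D$. If $|(\widehat\Sigma\bar v)_j|<\gamma$ for all $j\notin D$, then every minimizer of (7.3) is supported on $D$.

**Lemma 7.** *Assume (A1) and (A2). On $A_\epsilon$, for all $\gamma\ge C_0\lambda_T$, the estimator is zero-block consistent and $\|\widetilde W_\gamma-B\|_{\max}\le C\gamma$.*

*Proof.* Fix $i$, let $D$ be its block, and put $v^*=\Omega e_i/\Omega_{ii}$. This vector is supported on $D$, has $\|v^*\|_1\le K_0\sigma_\epsilon^2$, and satisfies $(\Sigma v^*)_j=0$ for $j\ne i$. With $C_0=4K_0\sigma_\epsilon^2/(1-\eta)^2$, we have $\|\widehat\Sigma-\Sigma\|_{\max}\|v^*\|_1\le\gamma/4$.

Let $\bar v$ be any minimizer among vectors supported on $D$. By convexity of the quadratic term,

$$\gamma\|\bar v\|_1\le\gamma\|v^*\|_1-(\bar v-v^*)^\top\widehat\Sigma v^*\le\gamma\|v^*\|_1+\tfrac\gamma4\|\bar v-v^*\|_1.$$

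Hence $\|\bar v\|_1\le2\|v^*\|_1$, and $\|(\widehat\Sigma-\Sigma)\bar v\|_{\max}\le\gamma/2$. For $j\notin D$ we have $(\Sigma\bar v)_j=0$, so (W) gives zero-block consistency. Every minimizer of (7.3) is then such a $\bar v$, and satisfies $|(\Sigma\bar v)_j|\le2\gamma$ for $j\ne i$.

It remains to show that, for any $v$ with $v_i=1$,

$$\|v-v^*\|_{\max}\le C\max_{j\ne i}|(\Sigma v)_j|.\tag{7.4}$$

Put $g=\Sigma v$. Then $v=\Omega g=g_i\Omega_{ii}v^*+z$, where $\|z\|_{\max}\le K_0\max_{j\ne i}|g_j|$. The $i$-th coordinate gives $g_i\Omega_{ii}=1-z_i$. Thus $v-v^*=z-z_iv^*$, which proves (7.4). □

The next lemma follows a link through successive cancellations.

**Lemma 8.** *Assume (A1) and (A2). For every $S$ and every integer $L\ge1$,*

$$\sigma_\epsilon^{-2}\operatorname{cut}(W^*,S)\le\operatorname{cut}(\Omega,S)\Big(\sum_{k=0}^{L-1}\eta_c^k\Big)^2+2\{\eta\max(1,\eta_c)\}^L.$$

*If $\eta\eta_c=1$, the last term may be replaced by $2/\{(1-\eta)L\}$.*

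*Proof.* Define the nonnegative matrices

$$P=W^*_{SS},\quad Q=W^*_{S^cS^c},\quad X=\Lambda_{SS}W^*_{SS^c},\quad Y=(W^*_{S^cS})^\top\Lambda_{S^cS^c}.$$

Block multiplication gives

$$-\Omega_{SS^c}=(I-P)^\top X+Y(I-Q).\tag{7.5}$$

Fix $i\in S$ and $j\notin S$. Put $p_k=P^ke_i$, $q_k=Q^ke_j$, $p=\sum_{k<L}p_k$ and $q=\sum_{k<L}q_k$. Then

$$-p^\top\Omega_{SS^c}\,q=(p_0-p_L)^\top Xq+p^\top Y(q_0-q_L).$$

By nonnegativity, $p_0^\top Xq\ge X_{ij}$ and $p^\top Yq_0\ge Y_{ij}$. Therefore

$$X_{ij}+Y_{ij}\le\operatorname{cut}(\Omega,S)\|p\|_1\|q\|_1+R_L,\qquad R_L=p_L^\top Xq+p^\top Yq_L.\tag{7.6}$$

The left side is at least $\sigma_\epsilon^{-2}(w^*_{ij}+w^*_{ji})$. The vectors $p_k$ and $q_k$ have $L_1$ norm at most $\eta_c^k$ and entries at most $\eta^k$.

Since the entries of $\Lambda$ are at most 1, the column sum bound gives

$$\|Xq_k\|_1+\|q_{k+1}\|_1\le\eta_c\|q_k\|_1,\qquad\|Y^\top p_k\|_1+\|p_{k+1}\|_1\le\eta_c\|p_k\|_1.$$

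Let $h_k=\eta_c^{-k}(\|p_k\|_1+\|q_k\|_1)$ and $d_k=h_k-h_{k+1}$. The two inequalities show that

$$\|Xq_k\|_1+\|Y^\top p_k\|_1\le\eta_c^{k+1}d_k.$$

In particular $d_k\ge0$, and $\sum_kd_k\le h_0=2$. Hence

$$R_L\le\eta^L\sum_{k<L}\eta_c^{k+1}d_k\le2\{\eta\max(1,\eta_c)\}^L.$$

This proves the first claim.

If $\eta\eta_c=1$, then $R_L\le\sum_{k<L}\eta^{L-1-k}d_k$, and so $\sum_{L\ge1}R_L\le2/(1-\eta)$. Some $L'\in\{1,\dots,L\}$ therefore has $R_{L'}\le2/\{(1-\eta)L\}$. Apply (7.6) with $L'$. □

*Proof of Theorem 1.* Part (a) is in Lemma 7. For part (b), that lemma gives $\operatorname{cut}(B,S)\le C\tau$, so $\operatorname{cut}(\Omega,S)\le C\tau$ by (7.2). We apply Lemma 8 in each case.

- If $\eta_c<1$, let $L\to\infty$. The bound is $C\tau$.
- If $\eta_c=1$, take $L=\lceil\log(1/\tau)/\log(1/\eta)\rceil$. The bound is $C\tau L^2$.
- If $1<\eta_c<1/\eta$, take $L=\lceil\log(1/\tau)/\log b\rceil$. Since $\eta_c^2=b\rho$, the bound is $C(\tau b^L+1)\rho^L\le C\tau^\theta$.
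- If $\eta_c=1/\eta$, take $L=\lceil\log(1/\tau)/(4\log\eta_c)\rceil$. The bound is $C(\tau^{1/2}+1/L)$.
- If $\eta_c>1/\eta$, the bound $\operatorname{cut}(W^*,S)\le1$ suffices.

Finally, for a given matrix, $R_L\to0$ as $L\to\infty$, while $\|p\|_1\le\chi_i$ and $\|q\|_1\le\chi_j$. So (7.6) also gives (3.2). □

We now construct the hierarchy. Its covariance matrix is that of two unrelated hierarchies plus one common factor, whose loadings are harmonic away from the last level. That harmonic shifts leave the conditional distributions of a Gaussian field unchanged is classical (Georgii, 2011, Chapter 13). The task here is to realize this structure in model (2.1), with nonnegative weights, equal noise variances and the prescribed row and column sums.

**Lemma 9.** *Let $\eta_c>1$ and $\Lambda=I$. There is $\kappa_0=\kappa_0(\eta)>0$ with the following property. For $0<\kappa\le\kappa_0$ and $L\ge1$, put*
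$$\delta=\kappa\Big/\sum_{k=0}^L\rho^{-k}.$$
*There are $W^*\in\mathcal W(\eta,\eta_c)$ of size at most $Cb^L$, a set $S$ containing half of the units, and a positive definite matrix $\Omega_0$ with inverse $\Sigma_0$, such that:*

*(a) $W^*$ has one block, is $c\delta$-connected, and has $\operatorname{cut}(W^*,S)\ge c\delta$;*

*(b) $\operatorname{cut}(\Omega_0,S)=0$, each row of $\Omega_0$ has at most $C$ nonzero entries, $\|\Omega_0\|_\infty\le C$, $(\Omega_0)_{ii}\ge1$ and $(\Sigma_0)_{ii}\le1/(1-\eta^2)$;*

*(c) $\|\Omega-\Omega_0\|_{\max}\le8\kappa b^{-L}$;*

*(d) $\|\Sigma\Omega_0-I\|_{\max}\le C\delta\eta_c^{-L}$;*

*(e) $\Sigma_0\preceq\Sigma\preceq(1+16\kappa)\Sigma_0$ and $\operatorname{cut}(\Sigma,S)\le C\kappa$.*

*The constants $c,C$ do not depend on $\kappa$ or $L$.*

*Proof.* **Step 1: the levels.** Let $m_0=\lceil2/(b-1)\rceil$, $m_{k+1}=\lfloor bm_k\rfloor$ and $n_k=2m_k$. Since $m_{k+1}-1/(b-1)\ge b\{m_k-1/(b-1)\}$, we have

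$$1\le n_{k+1}/n_k\le b,\qquad b^k\le n_0b^k/2\le n_k\le n_0b^k.\tag{7.7}$$

The units of level $k$, for $0\le k\le L$, are the $n_k$ equal subintervals of $[0,1]$. Their total number is at most $Cb^L$. Let $S$ consist of those contained in $[0,1/2]$. All others lie in $[1/2,1]$, because $n_k$ is even.

For $J$ on level $k\ge1$ and $J'$ on level $k-1$, put $P_k(J,J')=|J\cap J'|/|J|$, where $|\cdot|$ is length. The matrix $P_k$ has row sums 1 and column sums $n_k/n_{k-1}$. It has at most two nonzero entries per row and at most $b+2$ per column. It does not link $S$ to $S^c$.

**Step 2: the parameters.** Let $K=8/\eta^2$, $\delta_0=\delta$ and $\alpha_0=0$. Define recursively

$$t_k=\sqrt{1-\delta_k},\quad s_k=\Big(1-\frac{1-t_k}{n_k}\Big)^{-1},\quad\alpha_{k+1}=\eta-K\delta_k,\quad\delta_{k+1}=\frac{n_ks_k^2\,\delta_k}{n_{k+1}\alpha_{k+1}^2}.\tag{7.8}$$

Whenever $0<\delta_k\le\eta^3/16$, we have

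$$\alpha_{k+1}\ge\eta/2,\qquad1\le s_k^2\le t_k^{-2}\le2,\qquad0<\delta_{k+1}\le K\delta_k.\tag{7.9}$$

Using $1/(1-x)\le e^{2x}$ on $[0,1/2]$, we then also have $s_k^2\eta^2/\alpha_{k+1}^2\le e^{K'\delta_k}$, where $K'=2+4K/\eta$.

Choose $\kappa_0$ so that $4\kappa_0\le\eta^3/16$ and $e^{4K'\kappa_0}\le2$. We claim that

$$\delta_k\le4\delta\rho^{-k}\qquad(0\le k\le L).\tag{7.10}$$

This is clear for $k=0$. If it holds for all indices below $k$, then $\sum_{j<k}\delta_j\le4\kappa$, so the preceding bounds apply to those indices. By (7.7) and $b\eta^2=\rho$,

$$\delta_k\le\delta\,\frac{n_0}{n_k\eta^{2k}}\,e^{4K'\kappa}\le4\delta\rho^{-k}.$$

This proves (7.10). In particular $\delta_k\le4\kappa$ for all $k\le L$, so (7.9) holds throughout.

**Step 3: the weights.** A unit $J$ on level $k$ puts weight $s_k(1-t_k)/n_k$ on every other unit of level $k$. If $k\ge1$, it also puts weight

$$\alpha_k\Big\{t_kP_k(J,J')+\frac{1-t_k}{n_{k-1}}\Big\}$$

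on each unit $J'$ of level $k-1$. All other weights are zero.

Within level $k$, the row and column sums equal $1-s_kt_k\le1-t_k\le\delta_k$. A full row sum is therefore at most $\delta_k+\alpha_k\le\eta$. For $k\ge1$ this uses $\delta_k\le K\delta_{k-1}$. A full column sum is at most $\delta_k+b\alpha_{k+1}\le\eta_c$ for $k<L$, and at most $\delta_L$ for $k=L$. Thus $W^*\in\mathcal W(\eta,\eta_c)$.

Any two units on level 0 are linked with weight at least $\delta/(2n_0)$, and this level meets both $S$ and $S^c$. Every lower unit puts weight at least $\alpha_kt_k/2\ge\eta/8$ on some unit of the level above. This proves (a).

**Step 4: the cancellation.** Write a vector by levels as $x=(x_0,\dots,x_L)$, and let $\bar x_k$ be the mean of $x_k$. Define $A_0$ by

$$(A_0x)_k=s_kx_k-\alpha_kt_kP_kx_{k-1},$$

where terms involving level $-1$ are omitted. Put $\Omega_0=A_0^\top A_0$.

The claims about $\Omega_0$ in (b) follow from Step 1 and (7.9). For the claim about $\Sigma_0$, let $A_0x$ be standard normal, so that $x$ has covariance $\Sigma_0$. If $\mathsf v_k$ is the largest variance on level $k$, then $\mathsf v_0\le1$ and $\mathsf v_k\le\eta^2\mathsf v_{k-1}+1$. This proves (b).

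By the definition of $s_k$, we have $s_k-s_k(1-t_k)/n_k=1$. Hence

$$((I-W^*)x)_k=(A_0x)_k-(1-t_k)(s_k\bar x_k+\alpha_k\bar x_{k-1})\mathbf 1.$$

On each level, the two vectors differ by a constant. The mean of $P_kx_{k-1}$ is $\bar x_{k-1}$, so their means are $s_kt_k\bar x_k-\alpha_k\bar x_{k-1}$ and $s_k\bar x_k-\alpha_kt_k\bar x_{k-1}$ respectively. The squares of these means have the same cross term. Therefore

$$\|(I-W^*)x\|^2-\|A_0x\|^2=\sum_{k=0}^Ln_k\delta_k\big(\alpha_k^2\bar x_{k-1}^2-s_k^2\bar x_k^2\big)=-n_Ls_L^2\delta_L\bar x_L^2,$$

where the sum telescopes by (7.8). Let $f$ equal $1/n_L$ on level $L$ and 0 elsewhere. We have shown that

$$\Omega=\Omega_0-\beta ff^\top,\qquad\beta=n_Ls_L^2\delta_L\le8n_L\delta\rho^{-L}.\tag{7.11}$$

Since $\delta\rho^{-L}\le\kappa$ and $n_L\ge b^L$, this proves (c).

**Step 5: the covariance matrix.** Let $z$ solve $A_0^\top z=f$. It takes a constant value $z_k$ on each level, with

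$$n_Lz_L=1/s_L,\qquad n_kz_k=(\alpha_{k+1}t_{k+1}/s_k)\,n_{k+1}z_{k+1}.$$

Hence $0\le z_k\le\eta^{L-k}/n_k\le\eta^L\eta_c^{-k}\le\eta^L$. By (7.7) and (7.11),

$$r:=\beta f^\top\Sigma_0f=\beta\sum_kn_kz_k^2\le8\delta\rho^{-L}\sum_{k=0}^L\rho^{L-k}=8\kappa\le\tfrac12.$$

The Sherman–Morrison formula gives

$$\Sigma=\Sigma_0+\frac\beta{1-r}\Sigma_0ff^\top\Sigma_0.$$

By the Cauchy–Schwarz inequality, $\Sigma_0\preceq\Sigma\preceq\Sigma_0/(1-r)\preceq(1+16\kappa)\Sigma_0$. The positive semidefinite matrix $\Sigma-\Sigma_0$ thus has diagonal entries, and hence all absolute entries, at most $16\kappa/(1-\eta^2)$. Since $\operatorname{cut}(\Sigma_0,S)=0$, this proves (e).

The diagonal entries of $A_0$ are at least 1, and its off-diagonal absolute row sums are at most $\eta$. So $\|\Sigma_0f\|_{\max}=\|A_0^{-1}z\|_{\max}\le\eta^L/(1-\eta)$. It follows that

$$\|\Sigma\Omega_0-I\|_{\max}=\frac{\beta\,\|\Sigma_0f\|_{\max}}{(1-r)n_L}\le\frac{16\,\delta\eta_c^{-L}}{1-\eta},$$

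which is (d). □

*Proof of Theorem 3.* It suffices to construct $W^*$ and $S$ with $\operatorname{cut}(\Omega,S)\le\tau/2$ and $\operatorname{cut}(W^*,S)\ge c\,\omega(\tau)$. Indeed, $\Omega_{ii}\ge1$, so Lemma 7 then gives $\operatorname{cut}(\widetilde W_\gamma,S)\le\tau/2+C\gamma\le\tau$ for $C_0\lambda_T\le\gamma\le c\tau$.

If $\eta_c<1$, take two units with the single nonzero weight $w^*_{12}=\min(\eta,\eta_c)\tau/2$.

If $\eta_c>1$, use Lemma 9 with $\kappa=\kappa_0$ and $L=\lceil\log(1/\tau)/\log b\rceil$. Then $N\le C/\tau$, and parts (b) and (c) give $\operatorname{cut}(\Omega,S)\le\tau/2$. The quantity $\delta$ has order $\rho^L$, $1/L$ or 1 according as $\rho<1$, $\rho=1$ or $\rho>1$. In each case this is the order of $\omega(\tau)$.

Now let $\eta_c=1$. Put

$$m=\lceil2/\eta\rceil,\qquad L=\lfloor\log(1/\tau)/(2\log m)\rfloor,\qquad\zeta=L/(L+1).$$

For small $\tau$ we have $L\ge1$, and $\zeta^{-L}\le e$. Let $S$ and $S^c$ be complete $m$-ary trees with levels $0,\dots,L$. Each has at most $2\tau^{-1/2}$ units. Every unit other than a root puts weight $\zeta/m$ on its parent. For $i$ on level $k$ of $S$ and $j$ on level $l$ of $S^c$, set

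$$w^*_{ij}=x_{kl}:=\frac\tau{15}\zeta^{-k}(L+1)(L+1-k)\,1\{l=0\},$$

$$w^*_{ji}=x'_{kl}:=\frac\tau{15}\zeta^{-k-l}(L+1-l)\,1\{l\ge1\}.$$

These cross weights add at most $\tau^{1/2}(L+1)^2$ to any row or column sum. For small $\tau$, this is below $\min\{\eta/2,1/(L+1)\}$, so $W^*\in\mathcal W(\eta,1)$.

The formulas give $x_{L+1,l}=x'_{k,L+1}=0$. By (7.5),

$$-\Omega_{ij}=x_{kl}-\zeta x_{k+1,l}+x'_{kl}-\zeta x'_{k,l+1}=\frac\tau{15}\zeta^{-k-l}\in[0,\tau/2].$$

The weight between the two roots is $\tau(L+1)^2/15\ge c\tau\log^2(1/\tau)$. □

To obtain exact zeros, we compare the LASSO with the sparse vectors $u^{(i)}=\Omega_0e_i/(\Omega_0)_{ii}$, using the cone argument of Bickel et al. (2009).

**Lemma 10.** *In the model of Lemma 9, there is $c_1>0$ such that the following holds for every $\nu\in(0,1)$ and $\gamma>0$. If*

$$\kappa\le c_1\nu^2,\qquad\|\widehat\Sigma-\Sigma\|_{\max}\le c_1\nu^2,\qquad\max_{i\ne j}|(\widehat\Sigma u^{(i)})_j|\le(1-\nu)\gamma,$$

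*then $\operatorname{cut}(\widetilde W_\gamma,S)=0$.*

*Proof.* Let $i\in S$; the argument for $i\notin S$ is the same. By Lemma 9(b), $u=u^{(i)}$ has support $D\subset S$ of size at most a constant $s$. Let $\bar v$ minimize (7.3) among vectors supported on $S$, and put $\Delta=\bar v-u$, so that $\Delta_i=0$. Comparing the objective at $\bar v$ and $u$ gives

$$\tfrac12\Delta^\top\widehat\Sigma\Delta\le(1-\nu)\gamma\|\Delta\|_1+\gamma(\|\Delta_D\|_1-\|\Delta_{D^c}\|_1)\le2\gamma\sqrt s\,\|\Delta\|-\nu\gamma\|\Delta\|_1.$$

Thus $\|\Delta\|_1\le2\sqrt s\,\|\Delta\|/\nu$. By (7.2), for small enough $c_1$,

$$\Delta^\top\widehat\Sigma\Delta\ge(K_0^{-1}-4sc_1)\|\Delta\|^2\ge\|\Delta\|^2/(2K_0).$$

Together these give $\|\Delta\|\le8K_0\sqrt s\,\gamma$ and $\|\Delta\|_1\le16K_0s\gamma/\nu$.

For $j\notin S$, Lemma 9(e) now yields

$$|(\widehat\Sigma\bar v)_j|\le(1-\nu)\gamma+\operatorname{cut}(\widehat\Sigma,S)\|\Delta\|_1\le(1-\nu)\gamma+Cc_1\nu\gamma.$$

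This is less than $\gamma$ if $c_1$ is small enough, and (W) applies. □

*Proof of Theorem 4.* Let $a=\max(\eta_c,1/\eta)$. Use Lemma 9 with $L=\lceil\log(1/\tau)/\log a\rceil$ and a small constant $\kappa$. Since $b\le a^2$, we have $N\le C/\tau^2$. Also

$$\delta\eta_c^{-L}\le\kappa\min(1,\rho^L)\,\eta_c^{-L}=\kappa a^{-L}\le\kappa\tau.$$

On $A_\epsilon$, Lemma 9(b), (d) and (7.1) give

$$\max_{i\ne j}|(\widehat\Sigma u^{(i)})_j|\le C\kappa\tau+C\lambda_T.$$

For small enough $\kappa$, this is at most $\gamma/2$ whenever $\gamma\ge\tau$ and $\gamma$ exceeds a large enough multiple of $\lambda_T$. Lemma 10 with $\nu=1/2$ proves (a).

Part (b) follows from Lemma 9(a). If $\rho>1$, then $\delta\ge\kappa(1-1/\rho)$. If $\rho=1$, then $\delta=\kappa/(L+1)$. If $\rho<1$, then $a=1/\eta$ and $\delta\ge\kappa(1-\rho)\rho^L\ge c\tau^{\theta'}$. □

*Proof of Theorem 5.* Put

$$\sigma_0^2=\frac1{1-\eta^2},\qquad\sigma_1^2=\frac{1+\eta^2}{(1-\eta^2)^2},\qquad\ell_T=2\sqrt{\frac{\log T}T}.$$

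Since $\sigma_0<\sigma_1$, we can fix $\nu\in(0,1)$ and then $0<\kappa\le\min(\kappa_0,c_1\nu^2)$ so that

$$(1+16\kappa)\sigma_0<(1-\nu)^2\sigma_1.\tag{7.12}$$

With $M=\lfloor T/4\rfloor$, let $W^*$ have the following blocks:

- one hierarchy from Lemma 9, with $L=\lceil\log T/(2\log\eta_c)\rceil$;
- $M$ pairs, whose members put weight $\eta$ on each other and so have variance $\sigma_1^2$;
- $M$ isolated units.

The hierarchy has size $n\le Cb^L=C\eta_c^{2L}\rho^{-L}=o(T)$, so $N/T\to3/4$. Since $\delta\ge\kappa(1-1/\rho)$, the matrix is $w$-connected for a fixed $w>0$. Assumption (A3) holds, so $\|\widehat\Sigma-\Sigma\|_{\max}\to0$ in probability. Set $\gamma_1=(1-\nu)\sigma_1\ell_T$.

**Penalties $\gamma\le\gamma_1$.** Let $i$ range over the isolated units and $j$ over the first members of the pairs. Their data vectors in $\mathbb R^T$ are independent and spherically Gaussian. By rotational invariance, the $M^2$ cosines $r_{ij}$ between them are pairwise independent. Each has the law of $Z/(Z^2+\chi^2_{T-1})^{1/2}$, where $Z$ is standard normal and independent of the chi-square variable.

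For $x=(1-\nu/2)\ell_T$,

$$p_T:=P(r_{ij}>x)\ge P\big(Z>x\sqrt{T/(1-x^2)}\big)\,P(\chi^2_{T-1}\le T)=T^{-2(1-\nu/2)^2+o(1)}.$$

Hence $M^2p_T\to\infty$. By Chebyshev's inequality, some $r_{ij}$ exceeds $x$ with probability tending to 1. The sample variances converge uniformly, so with probability tending to 1 some $\widehat\Sigma_{ij}$ exceeds $\gamma_1$.

On that event, $v=e_i$ violates the KKT conditions of (7.3) for every $\gamma\le\gamma_1$. Every solution then links the isolated unit $i$ to another unit, and the blocks are not recovered.

**Penalties $\gamma>\gamma_1$.** If the blocks are recovered, the rows of the hierarchy are supported on the hierarchy. They then solve (2.2) for that panel alone. It is therefore enough to verify the conditions of Lemma 10 for that panel, since the lemma shows that it is split.

For $i\ne j$ in the hierarchy, write $(\widehat\Sigma u^{(i)})_j=T^{-1}\sum_tU_tV_t$, where $U_t=y_{tj}$ and $V_t=y_t^\top u^{(i)}$. Since $u^{(i)\top}\Sigma_0u^{(i)}=1/(\Omega_0)_{ii}\le1$, Lemma 9 gives

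$$EU_t^2\le(1+16\kappa)\sigma_0^2,\qquad EV_t^2\le1+16\kappa,\qquad|EU_tV_t|\le CT^{-1/2}.$$

Let $\xi_i=\sum_tV_t^2/(T\,EV_1^2)$, which has the law of $\chi^2_T/T$. Decompose $U_t$ into a multiple of $V_t$ and an independent Gaussian residual, and condition on $(V_t)$. This gives

$$|(\widehat\Sigma u^{(i)})_j|\le CT^{-1/2}\xi_i+(1+16\kappa)\sigma_0\,T^{-1/2}\xi_i^{1/2}|Z_{ij}|,$$

where each $Z_{ij}$ is standard normal.

By chi-square tail bounds, $\max_i|\xi_i-1|\to0$ in probability. Also $\max_{i\ne j}|Z_{ij}|\le2\sqrt{\log T}$ with probability at least $1-2n^2/T^2\to1$. By (7.12), with probability tending to 1,

$$\max_{i\ne j}|(\widehat\Sigma u^{(i)})_j|\le(1-\nu)^2\sigma_1\ell_T=(1-\nu)\gamma_1.$$

Lemma 10 then applies to all $\gamma>\gamma_1$ at once. □

*Proof of Proposition 6.* Fix an integer $k>1/\eta$. The first block has a unit $i$ that puts weight $\eta$ on one other unit, and $k$ further units that each put weight $1/k$ on $i$. The second block has two units, one of which puts weight $w\le\eta$ on the other. All remaining weights are zero. The constants below do not depend on $w$.

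With $v^*=\Omega e_i/\Omega_{ii}$, we have

$$\Omega_{ii}\,\mathbf 1^\top v^*=(1-\eta)-(1-1/k)<0.$$

The row sum constraint in (7.3) reads $\mathbf 1^\top v\ge0$.

Suppose a constrained solution recovers the blocks, and let $v$ correspond to its row $i$. Comparison with $e_i$ gives $v^\top\widehat\Sigma v\le\widehat\Sigma_{ii}$. The dimension is fixed, so (7.1) and (7.2) give $\|v\|_1\le C$ when $\lambda_T$ is small.

The KKT conditions provide a multiplier $\mu\ge0$ with $|(\widehat\Sigma v)_j-\mu|\le\gamma$ for all $j\ne i$. For $j$ in the second block, $(\Sigma v)_j=0$, and so $\mu\le\gamma+C\lambda_T$. Hence $|(\Sigma v)_j|\le2\gamma+C\lambda_T$ for all $j\ne i$. By (7.4), $\|v-v^*\|_{\max}\le C(\gamma+\lambda_T)$. Since $\mathbf 1^\top v\ge0>\mathbf 1^\top v^*$, this forces $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$, once $\lambda_T$ is small.

Now take $w=\min(\eta,\gamma_0)/2$. For $j$ in the second block and $l\ne j$, we have $|\widehat\Sigma_{jl}|\le w+C\lambda_T<\gamma$. By (W), the zero row is the only unconstrained solution for unit $j$. It is feasible, so it is also the only constrained solution. The second block is therefore split, a contradiction. □

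## References

Ahrens, A. and A. Bhattacharjee (2015). Two-step Lasso estimation of the spatial weights matrix. *Econometrics 3*(1), 128–155.

Bento, J. and A. Montanari (2009). Which graphical models are difficult to learn? *Advances in Neural Information Processing Systems 22*.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*(4), 1705–1732.

de Paula, Á., I. Rasul, and P. C. L. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies 92*.

Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions* (2 ed.). Berlin: De Gruyter.

Kelejian, H. H. and I. R. Prucha (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics 17*(1), 99–121.

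Kesten, H. and B. P. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics 37*(6), 1463–1481.

Lam, C. and P. C. L. Souza (2016). Detection and estimation of block structure in spatial weight matrix. *Econometric Reviews 35*, 1347–1376. Statements and numbering cited here follow the London School of Economics manuscript.

Li, Y., Á. de Paula, and W. Wang (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Mazumder, R. and T. Hastie (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research 13*, 781–794.

Meinshausen, N. and P. Bühlmann (2006). High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics 34*(3), 1436–1462.

Nasihatkon, B. and R. Hartley (2011). Graph connectivity in sparse subspace clustering. *IEEE Conference on Computer Vision and Pattern Recognition*.

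Tan, K. M., D. Witten, and A. Shojaie (2015). The cluster graphical lasso for improved estimation of Gaussian graphical models. *Computational Statistics and Data Analysis 85*, 23–36.

Uhler, C., G. Raskutti, P. Bühlmann, and B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics 41*(2), 436–463.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*(5), 2183–2202.

Wang, Y., Y.-X. Wang, and A. Singh (2016). Graph connectivity in noisy sparse subspace clustering. *International Conference on Artificial Intelligence and Statistics*. arXiv:1504.01046.

Witten, D. M., J. H. Friedman, and N. Simon (2011). New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics 20*(4), 892–900.
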